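\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\GL}{\mathbf{GL}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\gothg}{\mathfrak{g}}
\newcommand{\pr}{\mathbb{P}_{\mathfrak{g}}}
\newcommand{\Lyap}{\mathcal{L}}
\newcommand{\td}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}

\title{A Short Convergence Proof for an Equivariant Observer for Second Order Kinematic Systems on Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the local convergence, along bounded trajectories, of the observer of Ng, van Goor, Hamel and Mahony for second order kinematics on a matrix Lie group.
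The original proof uses two versions of Barbalat's lemma.
We replace both by integrating the derivative of one inner product.
This gives local exponential stability for all positive gains when the virtual velocity input is bounded, and in particular for the physical system, where that input is zero.
A restriction on the virtual input is implicit in the original proof but absent from its statement.
We show that local asymptotic stability persists if this input grows at most like $\sqrt{t}$, and an example on $\SE(2)$ shows that it can fail for every larger power of $t$.
\end{abstract}

\section{Introduction}

Observers that recover a velocity from configuration measurements on a Lie group usually come with a Lyapunov function whose derivative involves only the configuration error.
Since the error dynamics are time-varying, a further argument is needed to show that the velocity error also vanishes.
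The issue arises in bias estimation on $\SO(3)$ \cite{Mahony08} and on general matrix groups \cite{Khosravian15}, and for second order attitude kinematics \cite{Ng19}.

Ng \textit{et al.}~\cite{Ng20} constructed an equivariant observer for second order kinematics on any matrix Lie group.
Their main result \cite[Proposition 6.1]{Ng20} asserts local asymptotic stability of the error when the lifted state and its inverse are bounded.
The proof bounds the second derivative of a Lyapunov function and applies Barbalat's lemma to the configuration error.
It then splits the derivative of that error into a uniformly continuous part and a vanishing part, and applies a variant of the lemma from \cite{Micaelli93}.
Khosravian \textit{et al.}~\cite{Khosravian15} meet error dynamics of the same form in bias estimation.
They prove local asymptotic stability by using Barbalat's lemma twice, and local exponential stability by a separate study of the time-varying linearisation.
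For other observers, Wang and Tayebi~\cite{Wang18} (a hybrid design on $\SE(3)$) and Chang~\cite{Chang19} (a design in the ambient matrix space, with a gain exceeding a velocity bound) add a small cross term to the Lyapunov function.
Its weight must be chosen so that the new function and its derivative are both definite.

In this paper we keep the Lyapunov function $\Lyap$ of \cite{Ng20} and its dissipation identity, and finish the proof in one step.
We differentiate the inner product of the configuration error with the transported velocity error, and integrate the result to obtain
\[
T\Lyap(t+T)\le K\Lyap(t)
\]
for a constant $K$, provided that the virtual velocity input $U_1$ is bounded.
This treats both errors together and already implies exponential decay.
There is no Barbalat lemma, second derivative, linearisation or modified Lyapunov function, and the equivariance lemmas of \cite{Ng20} are not used.
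The inner product is a cross term of the kind found in \cite{Wang18,Chang19}.
Integrating such a term and using monotonicity of the energy is the multiplier method of Haraux and Komornik for damped wave equations, see \cite{Komornik94}.
The contribution here is to apply these known devices directly to the observer of \cite{Ng20}.

The input $U_1$ is zero in the physical system and in the implementation of \cite{Ng20}.
The proposition printed there does not restrict it, but the proof requires a bracket containing $U_1$ to be bounded.
We recover the conclusion under a weaker condition on that same bracket, and we show by example that it is false with no condition at all.

Five sections follow.
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} recalls the system and the observer.
Section~\ref{sec:observer} contains the convergence proof.
Section~\ref{sec:unbounded}, on which that proof does not depend, treats unbounded virtual inputs.
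Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Notation}
\label{sec:prelim}

Throughout, $\grpG$ is a matrix Lie group, that is, a closed subgroup of $\GL(N,\R)$, with Lie algebra $\gothg$.
Matrices carry the inner product $\langle M,M'\rangle=\tr(M^\top M')$ and its norm $|M|$, and $\pr$ is the orthogonal projection onto $\gothg$.
For $\Ad_Bx=BxB^{-1}$ the product rule reads
\begin{equation}
\frac{\td}{\td t}\Ad_Bx=\Ad_B\big(\dot x+[B^{-1}\dot B,x]\big).
\label{eq:product}
\end{equation}

If $B\in\grpG$ is close enough to $I$, then $\log B\in\gothg$ \cite[Chapter 3]{Hall15}.
Both $B-I$ and $(B-I)B^\top$ equal $\log B+O(|B-I|^2)$.
Hence we can fix $r\in(0,\frac12]$ such that
\begin{equation}
\big|\pr\big((B-I)B^\top\big)\big|\ge\tfrac12|B-I|
\qquad\text{for all }B\in\grpG\text{ with }|B-I|\le r.
\label{eq:gradient}
\end{equation}

The group $\grpG\ltimes\gothg$ has product $(A,a)(B,b)=(AB,a+\Ad_Ab)$, so that $(A,a)^{-1}=(A^{-1},-\Ad_{A^{-1}}a)$.
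Inputs are locally integrable on $[0,\infty)$, solutions are locally absolutely continuous, and relations between derivatives hold almost everywhere.

\section{Problem Formulation}
\label{sec:problem}

All definitions in this section come from \cite{Ng20}.
The kinematics on $\grpG\times\gothg$ are
\[
\dot P=P(V+U_1),\qquad \dot V=U_2,
\]
where $P$ is measured, $U_2\in\gothg$ is the measured acceleration, and $U_1\in\gothg$ is the virtual velocity input.
Given a constant origin $(P^\circ,V^\circ)$, the state is represented by $X=(A,a)\in\grpG\ltimes\gothg$ through $P=P^\circ A$ and $V=\Ad_{A^{-1}}(V^\circ-a)$.
The lifted system is
\begin{equation}
\dot A=A(V+U_1),\qquad \dot a=\Ad_A\big([V,U_1]-U_2\big).
\label{eq:lifted}
\end{equation}

The observer has state $\hat X=(\hat A,\hat a)$ and velocity estimate $\hat V=\Ad_{\hat A^{-1}}(V^\circ-\hat a)$.
Its error is
\[
E=\hat XX^{-1}=(\tilde A,\tilde a),\qquad \tilde A=\hat AA^{-1},\qquad \tilde a=\hat a-\Ad_{\tilde A}a.
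\]
For gains $k_1,k_2>0$, the observer equations are
\begin{subequations}
\label{eq:observer}
\begin{align}
\dot{\hat A}&=\hat A(\hat V+U_1)-\Delta_1\hat A,\\
\dot{\hat a}&=\Ad_{\hat A}\big([\hat V,U_1]-U_2\big)-\Delta_2,\\
\Delta_1&=-k_1\pr\big((I-\tilde A)\tilde A^\top\big),\\
\Delta_2&=\Ad_{\hat A}\pr\Big([\hat V,\Ad_{\hat A^{-1}}\Delta_1]+k_2\hat A^\top(I-\tilde A)\tilde A^\top\hat A^{-\top}\Big).
\label{eq:Delta2}
\end{align}
\end{subequations}

\section{Observer Analysis}
\label{sec:observer}

\subsection{Error Dynamics}

Write
\[
e=\tilde A-I,\qquad v=\hat V-V,\qquad g=\pr(e\tilde A^\top),
\]
so that $\Delta_1=k_1g$.
Substituting $a=V^\circ-\Ad_AV$ and $\hat a=V^\circ-\Ad_{\hat A}\hat V$ into $\tilde a$ gives
\begin{equation}
\tilde a=V^\circ-\Ad_{\tilde A}V^\circ-\Ad_{\hat A}v=[V^\circ,e]\tilde A^{-1}-\Ad_{\hat A}v.
\label{eq:atilde}
\end{equation}
For a given $X$, the pair $(e,v)$ therefore determines $E$ and $\hat X$.

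\begin{lemma}
Along a solution of \eqref{eq:lifted}, the observer \eqref{eq:observer} takes the form
\begin{equation}
\dot e=\hat AvA^{-1}-k_1g\tilde A,\qquad
\dot v=-k_2\pr\big(\hat A^\top eA^{-\top}\big).
\label{eq:error}
\end{equation}
\end{lemma}

\begin{proof}
The first equation is the product rule for $\hat AA^{-1}$.
Applying \eqref{eq:product} to $\Ad_{\hat A}\hat V=V^\circ-\hat a$ gives
\[
\dot{\hat V}+[U_1-\Ad_{\hat A^{-1}}\Delta_1,\hat V]=U_2-[\hat V,U_1]+\Ad_{\hat A^{-1}}\Delta_2.
\]
After substitution of \eqref{eq:Delta2} all brackets cancel.
Since $\tilde A^\top\hat A^{-\top}=A^{-\top}$, what remains is $\dot{\hat V}=U_2-k_2\pr(\hat A^\top eA^{-\top})$.
The same computation without innovations gives $\dot V=U_2$.
\end{proof}

\subsection{Convergence}

\begin{proposition}
\label{prop:main}
Let $X$ be a solution of \eqref{eq:lifted} with $X$ and $X^{-1}$ bounded, and let $k_1,k_2>0$.
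If $U_1$ is bounded, then the equilibrium $E=(I,0)$ of the error of the observer \eqref{eq:observer} is locally exponentially stable, uniformly in the initial time.
In particular, it is locally asymptotically stable.
\end{proposition}

\begin{proof}
By hypothesis $A$, $A^{-1}$ and $V$ are bounded.
Constants implied by $O(\cdot)$ depend only on these bounds, $\grpG$, $V^\circ$ and the gains.

\emph{Dissipation.}
Let $\Lyap=\frac12|e|^2+\frac1{2k_2}|v|^2$.
Since $v,g\in\gothg$, equation \eqref{eq:error} gives
\[
\dot\Lyap=\langle e,\hat AvA^{-1}\rangle-k_1\langle e\tilde A^\top,g\rangle-\langle v,\hat A^\top eA^{-\top}\rangle=-k_1|g|^2.
\]
Where $|e|\le\frac12$, the matrices $\tilde A^{\pm1}$ and $\hat A^{\pm1}$ are bounded, so by \eqref{eq:atilde} each of $\Lyap$ and $|e|^2+|\tilde a|^2$ is at most a constant times the other.
It thus suffices to show that $\Lyap$ decays exponentially when $\Lyap(t_0)\le r^2/2$.
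Such a solution has $|e|\le r$ and $v=O(1)$ for $t\ge t_0$, so it exists for all $t\ge t_0$, and \eqref{eq:gradient} gives
\begin{equation}
\int_t^\infty|e|^2\le\frac4{k_1}\Lyap(t).
\label{eq:L2}
\end{equation}

\emph{Decay.}
Put $w=\Ad_Av$.
Then $e$, $v$ and $w$ are $O(\sqrt\Lyap)$, and $|e|^2+|w|^2\ge2\gamma\Lyap$ for a constant $\gamma>0$.
By \eqref{eq:error} and \eqref{eq:product},
\begin{equation}
\dot e=\tilde Aw-k_1g\tilde A=w+O(|e|),\qquad
\dot w=\Ad_A\big(\dot v+[V+U_1,v]\big)=O(\sqrt\Lyap+\beta),
\label{eq:ew}
\end{equation}
where $\beta=|[U_1,v]|$.
Consequently, for a constant $c$,
\begin{equation}
\frac{\td}{\td t}\langle e,w\rangle
=|w|^2+O\big(|e|(\sqrt\Lyap+\beta)\big)
\ge2\gamma\Lyap-c\,|e|(\sqrt\Lyap+\beta).
\label{eq:key}
\end{equation}
Since $U_1$ is bounded, $\beta$ is at most a constant times $\sqrt\Lyap$.
By Young's inequality the right side of \eqref{eq:key} is then at least $\gamma\Lyap-c'|e|^2$ for a constant $c'$.
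Integrate over $[t,t+T]$.
As $\Lyap$ is nonincreasing and $\langle e,w\rangle=O(\Lyap)$, inequality \eqref{eq:L2} yields
\[
T\Lyap(t+T)\le\int_t^{t+T}\Lyap
\le\frac1\gamma\langle e,w\rangle\Big|_t^{t+T}+\frac{c'}\gamma\int_t^{t+T}|e|^2
\le K\Lyap(t),
\]
with $K>0$ independent of $t_0$, $t$, $T$ and the initial error.
Taking $T=2K$ shows that $\Lyap$ at least halves over every interval of length $2K$.
Hence $\Lyap(t)\le2^{1-(t-t_0)/(2K)}\Lyap(t_0)$.
\end{proof}

\section{Unbounded Virtual Inputs}
\label{sec:unbounded}

\subsection{Convergence under a Growth Condition}

The preceding proof makes no assumption on the inputs up to and including \eqref{eq:key}.
This allows the bound on $U_1$ to be relaxed.

\begin{proposition}
\label{prop:growth}
Let $X$ and $X^{-1}$ be bounded, let $k_1,k_2>0$, and let the inputs be arbitrary.
Then $E=(I,0)$ is uniformly stable, and $\tilde A\to I$ along every solution with $\Lyap(t_0)\le r^2/2$.
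If such a solution satisfies $|[U_1,v]|\le C\sqrt{1+t}$ for some $C$, then also $\tilde a\to0$.
In particular, the equilibrium is locally asymptotically stable whenever $|U_1(t)|/\sqrt{1+t}$ is bounded.
\end{proposition}

\begin{proof}
Uniform stability follows from $\dot\Lyap\le0$ and the comparison of $\Lyap$ with $|e|^2+|\tilde a|^2$.
By \eqref{eq:ew} the derivative of $|e|^4$ is $O(|e|^2)$, which is integrable by \eqref{eq:L2}.
So $|e|$ has a limit, and \eqref{eq:L2} forces this limit to be zero.
If $\beta\le C\sqrt{1+t}$, integrate \eqref{eq:key} over $[T,2T]$ and apply the Cauchy--Schwarz inequality.
For large $T$ and a constant $C'$ this gives
\[
T\Lyap(2T)\le C'+C'\sqrt T\int_T^{2T}|e|
\le C'+C'T\Big(\int_T^\infty|e|^2\Big)^{1/2}.
\]
Dividing by $T$ shows that $\Lyap\to0$.
The last assertion follows because $v$ is bounded.
\end{proof}

\begin{remark}
The proof in \cite{Ng20} uses that $-\tilde a\tilde A$ has a bounded derivative.
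By \eqref{eq:atilde} this matrix equals $\tilde Aw-[V^\circ,e]$, so by \eqref{eq:ew} its derivative is $\tilde A\Ad_A[U_1,v]+O(1)$.
That step is therefore valid exactly when $[U_1,v]$ is bounded, and Proposition~\ref{prop:growth} covers every solution starting near the equilibrium for which it is valid.
\end{remark}

\subsection{Hovercraft Example}

A planar vehicle that spins ever faster can average out the effect of a velocity error before the observer has removed it.
A similar need for a growth condition is familiar for oscillators with unbounded damping \cite{Artstein76}.

\begin{proposition}
Let $\grpG=\SE(2)$, $V^\circ=0$, $k_1,k_2>0$ and $\alpha>\frac12$.
There are smooth inputs with $U_2=0$ and $|U_1(t)|\le C(1+t)^\alpha$, and a solution $X$ of \eqref{eq:lifted} with $X$ and $X^{-1}$ bounded, for which $E=(I,0)$ is not locally attractive.
\end{proposition}

\begin{proof}
Let $J$ be the planar rotation through $\pi/2$, and let $\dot R=\omega RJ$, $R(0)=I$, for a real function $\omega$ chosen below.
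Then
\[
U_1=\begin{pmatrix}\omega J&0\\0&0\end{pmatrix},\qquad U_2=0,\qquad
A=\begin{pmatrix}R&0\\0&1\end{pmatrix},\qquad a=0
\]
satisfy \eqref{eq:lifted}, and $X^{\pm1}$ are bounded.
Consider errors $e=\left(\begin{smallmatrix}0&p\\0&0\end{smallmatrix}\right)$ and $v=\left(\begin{smallmatrix}0&u\\0&0\end{smallmatrix}\right)$ with $p,u\in\R^2$.
For these, $|\tilde a|=|u|$ by \eqref{eq:atilde}, and
\[
e\tilde A^\top=\begin{pmatrix}pp^\top&p\\0&0\end{pmatrix},\qquad
\hat A^\top eA^{-\top}=\begin{pmatrix}0&R^\top p\\0&|p|^2\end{pmatrix}.
\]
The projection $\pr$ removes the diagonal blocks of both matrices.
Thus \eqref{eq:error} reduces exactly to $\dot p=Ru-k_1p$ and $\dot u=-k_2R^\top p$.
Setting $q=R^\top p$ and identifying $\R^2$ with $\mathbb C$, we obtain
\begin{equation}
\dot q=u-(k_1+i\omega)q,\qquad \dot u=-k_2q.
\label{eq:planar}
\end{equation}

Let $s=(t+b)^{-\alpha}$, with $b\ge1$ so large that $|\dot s+k_1s|\le\frac12$ for all $t\ge0$.
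Define
\[
\varphi=\arccos\frac{\dot s+k_1s}{1+k_2s^2},\qquad
\omega=\dot\varphi+(s^{-1}-k_2s)\sin\varphi,\qquad
\rho=s\exp(-i\varphi).
\]
The function $\dot\varphi$ is bounded, so $U_1$ has the required growth.
The definitions of $\varphi$ and $\omega$ give the real and imaginary parts of
\[
\dot\rho/\rho=\rho^{-1}-(k_1+i\omega)+k_2\rho.
\]
Hence $u(t)=u_0\exp\big(-k_2\int_0^t\rho\big)$ and $q=\rho u$ solve \eqref{eq:planar} for every $u_0\in\mathbb C$.
Finally, $|\operatorname{Re}\rho|=s|\cos\varphi|\le(\alpha+k_1)s^2$ is integrable because $2\alpha>1$.
So for $u_0\ne0$ the norm $|\tilde a|=|u|$ has a positive limit, although the initial error tends to $(I,0)$ as $u_0\to0$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

Along trajectories with $X$ and $X^{-1}$ bounded, local convergence of the observer of \cite{Ng20} follows from its dissipation identity and the derivative of $\langle e,\Ad_Av\rangle$.
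For bounded virtual inputs the convergence is exponential, which confirms the rate seen in the simulation of \cite{Ng20}.
The same inequality gives asymptotic convergence for virtual inputs that grow at most like $\sqrt t$, and for general $\grpG$ the exponent $\frac12$ cannot be increased.

\end{document}
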